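# Separating the Bias of Contrastive Divergence from the Mixing of Its Gibbs Chain

Claude

*Autonomous unpublished manuscript*

**The bias of $k$-step contrastive divergence (CD) in restricted Boltzmann machines (RBMs) is usually bounded through the distance of the Gibbs chain from equilibrium. We ask whether a bias that is small for every training set forces the chain to have mixed. It does not. We construct open sets of RBMs with $N$ units in which $O(\log N)$ steps make the bias polynomially small from every starting pattern. Yet the chain is still almost maximally far from equilibrium after $2^N$ steps, and sampling from the family is NP-hard. A second construction keeps the energy change of every single flip bounded. Its bias decays at a rate independent of $N$, although its spectral gap is exponentially small.**

## 1 Estimating the Gradient with a Short Gibbs Chain

Consider an RBM with visible units $\boldsymbol v\in\{0,1\}^m$ and hidden units $\boldsymbol h\in\{0,1\}^n$, and put $N=m+n$. Its distribution is $p\propto e^{-\mathcal E}$ with $\mathcal E=-\sum_a\theta_a\phi_a$, where $\phi_a$ runs through the monomials $h_iv_j$, $v_j$, and $h_i$. The coefficient of $h_iv_j$ is the weight $w_{ij}$. Let $\Delta$ be the largest energy change caused by flipping one unit.

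With $s_a(\boldsymbol v)=E[\phi_a\mid\boldsymbol v]$, we have $\partial\log p(\boldsymbol v)/\partial\theta_a=s_a(\boldsymbol v)-E_ps_a$. CD-$k$ (Hinton, 2002) replaces $E_ps_a$ by the value of $s_a$ after $k$ steps of alternating Gibbs sampling started at $\boldsymbol v$. If $\mathbf T$ is the transition operator on visible patterns, the bias is

$$B_a^k(\boldsymbol v)=\mathbf T^ks_a(\boldsymbol v)-E_ps_a .$$

We compare the worst bias with the worst total variation distance from equilibrium:

$$\beta(k)=\max_{a,\boldsymbol v}|B_a^k(\boldsymbol v)|,\qquad d(k)=\max_{\boldsymbol v}\tfrac12\|\mathbf T^k(\boldsymbol v,\cdot)-p\|_1 .$$

Both are nonincreasing, and $\beta(k)\le d(k)$. Since $E_pB_a^k=0$, every training distribution $p_e$ satisfies

$$|E_{p_e}B_a^k|\le\|p_e-p\|_1\,\beta(k).\tag{1.1}$$

The following improvement of a bound by Bengio and Delalleau (2009) is obtained by estimating how far the whole chain is from equilibrium.

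**Theorem 1** (Fischer & Igel, 2011, corollary 1). *Every binary RBM satisfies*

$$|E_{p_e}B_a^k|\le\tfrac12\|p_e-p\|_1\,(1-e^{-N\Delta})^k .$$

Mixing has since been analyzed more precisely for special classes of RBMs (Tosh, 2016; Kwon, Qin, Wang, & Wei, 2024; Feng, Guo, & Yang, 2026). Jiang, Wu, Jin, and Wong (2018) control the bias by a spectral gap. Glaser, Huang, and Gretton (2024) weaken this assumption to a gap restricted to the sufficient statistics and their products. Koehler, Lee, and Vuong (2025) allow slow modes when the chain starts from samples of the model.

A particular function can converge faster than the chain (Rabinovich, Ramdas, Jordan, & Wainwright, 2020). However, $\beta(k)$ covers every starting pattern and all the statistics that define the model, including its energy. Can all of these converge while the chain does not? And if CD is accurate for every training set, can the model at least be sampled by some other method?

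Below, $C$ and $c$ denote positive absolute constants that may change from line to line. "Bounded" means bounded by such a constant.

## 2 Removing the Bias Without Sampling from the Model

Let $G$ be the alternating group on five letters, which has 60 elements. Our source of hardness is the following result.

**Theorem 2** (Kuperberg & Samperton, 2018, corollary 1.2). *It is NP-complete to decide whether the fundamental group of a triangulated homology 3-sphere has a nontrivial homomorphism to $G$.*

In particular, the question is NP-hard for a group given by generators and relators. Our main result is as follows.

**Theorem 3.** *Given a finitely presented group $\Lambda$ and an integer $r\ge1$, one can construct an RBM with $N\ge r$ units, integer parameters $\boldsymbol\theta^*$, and $\Delta\le CN^3$, in time polynomial in $r$ and the size of the presentation. There is a set $S$ of visible patterns, decidable in polynomial time, such that the following hold whenever $\|\boldsymbol\theta-\boldsymbol\theta^*\|_1\le1$.*

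1. *For all $k$,*
$$\beta(k)\le CN^2e^{-ck}+C2^{-r}.$$
2. *If $\Lambda$ has a nontrivial homomorphism to $G$, then $p(S)\ge1-C2^{-r}$. Otherwise $S$ is empty.*
3. *For all $k\le2^N$, we have $\mathbf T^k(\boldsymbol 0,S)\le C2^{-r}$.*

The ground states of this RBM fall into classes that no small set of units can tell apart. From any start, the chain quickly enters one class and equilibrates in it. Finding a class other than the trivial one is hard.

Locally indistinguishable sectors are familiar from lattice gauge theory (Wegner, 1971; Castelnovo & Chamon, 2007), and the randomization that hides them also appears in cryptography (Kilian, 1988). The work here is to make an RBM reach and explore such a sector quickly from every pattern.

**Proof.**

*Step 1: A complex whose short loops are contractible.* Let $\Lambda_r$ be the free product of $r$ copies of $\Lambda$, so that $|\mathrm{Hom}(\Lambda_r,G)|=|\mathrm{Hom}(\Lambda,G)|^r$. By introducing generators for subwords and copies of generators, we may assume that relators have length at most three and that each generator occurs at most three times.

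Take a triangulated rectangular grid with a separate row for each generator and a separate column for each relator. Attach a circle of three edges at the start of each generator's row. Represent a relator by a closed walk from the top of its column. For each letter, the walk goes down the column, along the letter's row, around the circle in the appropriate direction, and back.

Attach a disk along each walk. To do so, join the walk to a new simple cycle of equal length by a band of triangles, and fill that cycle with a zigzag triangulation. Give each edge that lies in no triangle a triangle with a new third vertex. The walks together visit each vertex boundedly often, so we obtain a connected simplicial complex of bounded degree with fundamental group $\Lambda_r$.

Now subdivide every triangle regularly into $(3\ell+1)^2$ triangles, where $\ell=\Theta(r)$ is fixed in step 2. Call the result $X$, with vertex set $V_X$ and edge set $E_X$. Its degree is bounded independently of $\ell$.

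Every vertex of $X$ has an original barycentric coordinate of at least $1/3$. This coordinate changes by at most $1/(3\ell+1)$ along an edge. A connected subgraph with at most $\ell$ edges therefore lies in the open star of an original vertex, and all its loops are contractible in $X$.

A labeling $\alpha(u,u')=\alpha(u',u)^{-1}\in G$ of the edges is *flat* if its product around every triangle is the identity. Its *class* consists of all labelings $g(u)\alpha(u,u')g(u')^{-1}$ with $g:V_X\to G$. Normalizing the labels on a spanning tree shows that there are

$$|G|^{|V_X|-1}\,|\mathrm{Hom}(\Lambda,G)|^r\tag{2.1}$$

flat labelings. Exactly $|G|^{|V_X|-1}$ of them lie in the *trivial* class, that of the identity labeling. The same normalization decides triviality in polynomial time.

*Step 2: Constraints that allow motion by single flips.* Replace each vertex of $X$ by two *twins*. Two or three distinct twins span an edge or triangle if their projections form a simplex of $X$.

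Each twin has a bit saying whether it is asleep. Each edge between twins carries a label in $G$, and each edge of $X$ carries one *spare* label. A label is stored in six bits as a number below 60, with 0 for the identity. Let $\boldsymbol x\in\{0,1\}^{m_0}$ collect all these bits. We call $\boldsymbol x$ a *solution* if it satisfies the following constraints:

- Each label is a valid code, and each vertex has an awake twin.
- Each triangle with three awake corners is flat.
- The spare label of an edge is the identity unless all four twins over that edge are awake.

The string $\boldsymbol 0$ is a solution. For some absolute constant $q$, each constraint involves at most $q$ bits, and each bit occurs in at most $q$ constraints. Set $\ell=q(2r+2)$.

Reading a solution at the first awake twin of each vertex gives a flat labeling $\alpha$ of $X$. Let $g(t)$ be the label from an awake twin $t$ to the first awake twin of its vertex, with $g(t)=1$ if they coincide. The triangles containing both twins of a vertex force the label between awake twins $t,t'$ over $u,u'$ to be

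$$g(t)\,\alpha(u,u')\,g(t')^{-1},\qquad\text{where }\alpha(u,u)=1.\tag{2.2}$$

Conversely, labels of this form are flat for any flat $\alpha$ and any $g$. Reading other awake twins gives the same class, which we call the class of the solution.

Let $o_u=1$ if both twins of $u$ are awake, and $o_u=0$ otherwise. There are $1-o_u$ unconstrained labels over the vertex $u$. Including the spare label, the number over an edge $uu'$ is

$$4-(1+o_u)(1+o_{u'})+o_uo_{u'}=3-o_u-o_{u'} .$$

The number of solutions with a given admissible awake set and a given class $\mathcal C$ is thus

$$|\mathcal C|\;|G|^{|V_X|+3|E_X|}\prod_u|G|^{-o_u\deg u}.\tag{2.3}$$

We derive three properties.

**(P1)** *Solutions differing in one bit have the same class.*

An edge with awake ends lies in an awake triangle, so its label cannot change alone. Other labels do not affect the class. If a sleep bit changes, read the class at twins that are awake in both solutions.

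**(P2)** *A uniform solution of class $\mathcal C$ is a function of independent seeds, one per vertex. Any change of the seed at $u$ can be carried out by single flips within bounded distance of $u$, passing only through solutions.*

Fix $\alpha\in\mathcal C$. By equation 2.3, the awake sets at different vertices are independent, with laws that do not depend on $\mathcal C$. The seed at $u$ consists of its awake set, uniform values $g(t)$ for its twins, and fresh uniform labels for the edges and spares assigned to $u$. Here each label is assigned to one incident vertex. Use equation 2.2 on awake edges, and use fresh labels wherever labels are unconstrained. The result is uniform, because the awake labelings of a class form a single orbit under the choices of $g$.

An unconstrained label can be changed bit by bit through the code 0. A sleeping twin can be woken with any value $g(t)$, after the required labels have been written on its edges. If both twins are awake, either can be put to sleep after the incident spare labels have been cleared. These moves realize every change of one seed.

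**(P3)** *The joint law of any $\ell$ bits of a uniform solution is the same in all classes.*

These bits involve at most $\ell$ edges of $X$. By step 1, on these edges $\alpha(u,u')=b(u)b(u')^{-1}$ for some function $b$. This function is absorbed into the uniform $g$ in equation 2.2.

*Step 3: The RBM.* The visible pattern is $\boldsymbol v=(\boldsymbol x,\boldsymbol y)$, with one *flag* $y_f$ for each constraint $f$. Let $\boldsymbol v_f$ consist of $y_f$ and the bits of $\boldsymbol x$ in $f$. Put $A_1=2q+1$, $A_2=A_1m_0+2$, and $A_3=2A_2$, and define

$$U_f(\boldsymbol v_f)=\begin{cases}0&\text{if }y_f=0\text{ and }f\text{ is satisfied},\\ A_3&\text{if }y_f=0\text{ and }f\text{ is violated},\\ 1&\text{if }y_f=1\text{ and }\boldsymbol x\text{ vanishes on }f,\\ -1&\text{if }y_f=1\text{ and }\boldsymbol x\text{ does not vanish on }f.\end{cases}$$

As in universal approximation arguments (Le Roux & Bengio, 2008), we use a hidden unit $h_{f,\sigma}$ for each possible value $\sigma$ of $\boldsymbol v_f$. There is one further hidden unit $h_0$. Write $|\cdot|$ and $\mathrm{dist}$ for Hamming weight and distance, and set

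$$\begin{aligned}\mathcal E_0={}&\sum_f\Big[A_3+1+\sum_\sigma\big(A_3+1-U_f(\sigma)\big)\,h_{f,\sigma}\,\big(\mathrm{dist}(\boldsymbol v_f,\sigma)-1\big)\Big]\\&+(1-h_0)A_2|\boldsymbol y|+h_0(1+A_1|\boldsymbol x|).\end{aligned}$$

Up to a constant, this is an RBM energy with integer parameters. Let $\boldsymbol\theta^*$ be the parameters of $2N\mathcal E_0$. Then $\Delta\le CN^3$. The energy at $\boldsymbol\theta$ is $2N\mathcal E_0+\mathcal E_1$, where both $|\mathcal E_1|$ and $\max\mathcal E_1-\min\mathcal E_1$ are at most one.

Given $\boldsymbol v$, the minimizers $\boldsymbol h$ of $\mathcal E_0$ are as follows. The unit $h_{f,\sigma}$ is on if $\sigma=\boldsymbol v_f$, arbitrary (we say *free*) at distance one, and off otherwise. The unit $h_0$ is on exactly if $\boldsymbol y\ne\boldsymbol 0$. With this value of $h_0$, the minimum is

$$U(\boldsymbol v)=\sum_fU_f(\boldsymbol v_f)+(1-h_0)A_2|\boldsymbol y|+h_0(1+A_1|\boldsymbol x|).\tag{2.4}$$

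If $\boldsymbol y\neq\boldsymbol 0$, then $U\ge1+(A_1-q)|\boldsymbol x|\geq 1$. Hence $U$ takes integer values in $[0,CN^2]$, and it vanishes exactly when $\boldsymbol y=\boldsymbol 0$ and $\boldsymbol x$ is a solution. Call $(\boldsymbol v,\boldsymbol h)$ a *ground state* if $\mathcal E_0=0$. Every solution extends to the same number of ground states.

Let $\gamma_j(\boldsymbol v)$ be the decrease of the right side of equation 2.4 when $v_j$ is flipped and $h_0$ is held fixed. Call a minimizer $\boldsymbol h$ *ready for $j$* if, for each $f$ involving $v_j$, exactly one free unit is on, namely the one whose pattern the flip would create. For such $\boldsymbol h$, a flip taking $\boldsymbol v_f$ from $\sigma$ to $\sigma'$ changes the bracket of $f$ by $U_f(\sigma')-U_f(\sigma)$. The flip therefore lowers $\mathcal E_0(\cdot,\boldsymbol h)$ by exactly $\gamma_j(\boldsymbol v)$.

In particular, every flip between solutions can be performed within the ground states, after adjusting nearby free units. Thus (P2) extends to the uniform distribution $\pi_{\mathcal C}$ on the ground states of class $\mathcal C$, once a fair coin for each $h_{f,\sigma}$ is added to the seed of a nearby vertex.

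Define the *limit chain* by alternating layer updates in which each unit takes the value with smaller $\mathcal E_0$. In case of a tie, the unit is sampled as in the RBM. Without a tie, the RBM makes the other choice with probability at most $e^{1-2N}$. For $k\le2^N$, the two chains can therefore be coupled to agree up to $(\boldsymbol v^{(k)},\boldsymbol h^{(k)})$, except with probability

$$(k+1)Ne^{1-2N}\le C2^{-N}.\tag{2.5}$$

*Step 4: The limit chain reaches a ground state.* We claim that

$$\Gamma(\boldsymbol v):=\sum_j\max\{\gamma_j(\boldsymbol v),0\}\ge c\,U(\boldsymbol v).\tag{2.6}$$

If $\boldsymbol y=\boldsymbol 0$, raising the flag of any violated constraint gains $A_3+1-A_2\ge A_3/2$. So $\Gamma\ge U/2$.

Suppose that $\boldsymbol y\ne\boldsymbol 0$. Let $n_1$ count the unflagged violated constraints, and let $n_2$ count the flagged constraints on which $\boldsymbol x$ vanishes.

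- Raising a flag counted by $n_1$ gains $A_3+1$.
- Lowering a flag counted by $n_2$ gains 1.
- If $x_j=1$ and some constraint containing $x_j$ is unflagged, raising its flag gains at least 1. One flag serves at most $q$ such bits.
- If $x_j=1$ and all constraints containing $x_j$ are flagged, clearing $x_j$ gains at least $A_1-2q=1$.

Hence $\Gamma\ge\max\{A_3n_1,n_2,|\boldsymbol x|/q\}$. Also $\Gamma\ge1$, since $\boldsymbol x\ne\boldsymbol 0$ or $n_2\ge1$. It follows that

$$U\le A_3n_1+n_2+1+A_1|\boldsymbol x|\le(3+qA_1)\Gamma ,$$

which proves equation 2.6.

Given $\boldsymbol v$, the free units are independent and take either value with probability at least $1/(1+e)$. So $\boldsymbol h$ is ready for any given $j$ with probability at least $c$. Since $\mathcal E_0(\cdot,\boldsymbol h)$ is affine, the next pattern $\boldsymbol v'$ collects all positive single-flip gains at once. Therefore

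$$E[U(\boldsymbol v')\mid\boldsymbol v]\le E[\mathcal E_0(\boldsymbol v',\boldsymbol h)\mid\boldsymbol v]\le U(\boldsymbol v)-c\,\Gamma(\boldsymbol v).$$

By equation 2.6, from every start,

$$\Pr\big(U(\boldsymbol v^{(k)})\ne0\big)\le CN^2e^{-ck}.\tag{2.7}$$

*Step 5: The limit chain equilibrates within its class.* From a ground state, each layer update ranges over a subcube of ground states. By (P1), the class never changes. The limit chain is then the alternating Gibbs sampler of $\tilde\pi_{\mathcal C}\propto\pi_{\mathcal C}e^{-\mathcal E_1}$.

For $F\ge0$ and a $\sigma$-field $\mathcal A$, define

$$\mathcal H(F\mid\mathcal A)=E\Big[F\log\frac F{E[F\mid\mathcal A]}\Big]=\inf_Z E\Big[F\log\frac FZ-F+Z\Big],\tag{2.8}$$

where $Z$ ranges over positive $\mathcal A$-measurable functions. This quantity decreases as $\mathcal A$ grows. Write $\mathrm{Ent}\,F$ for its value when $\mathcal A$ is trivial. We prove an even/odd factorization in the sense of Caputo and Parisi (2021):

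$$\mathrm{Ent}\,F\le C\big(\mathcal H(F\mid\boldsymbol v)+\mathcal H(F\mid\boldsymbol h)\big).\tag{2.9}$$

First consider the uniform distribution on a connected subset of a cube of bounded dimension, with the coordinates divided into two layers. There,

$$\mathrm{Ent}\,F\le C\,\mathrm{Var}\sqrt F\le C\,E\big[\mathrm{Var}(\sqrt F\mid\boldsymbol v)+\mathrm{Var}(\sqrt F\mid\boldsymbol h)\big].$$

The first inequality follows from $\mathrm{Ent}\,F\le\mathrm{Var}(F)/EF$ and $F\le C\,EF$. The second holds because its right side is a quadratic form in $\sqrt F$ vanishing only on constants, and only finitely many subsets occur. Applying $\mathrm{Var}\sqrt F\le\mathrm{Ent}\,F$ conditionally gives equation 2.9 in this case.

Next, equation 2.9 passes to product distributions with the same constant. Indeed, for a probability distribution $\nu=F\pi$, it reads

$$\mathrm{KL}(\nu_{\boldsymbol v}\|\pi_{\boldsymbol v})+\mathrm{KL}(\nu_{\boldsymbol h}\|\pi_{\boldsymbol h})\le(2-1/C)\,\mathrm{KL}(\nu\|\pi).$$

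Expand all three terms over the factors by the chain rule. By convexity, the terms on the left only increase if we condition on both layers of the earlier factors. Then apply the inequality to each factor.

Now consider $\pi_{\mathcal C}$. Let $N_u$ be the bounded set of units that may be flipped when the seed at $u$ is changed. The flags and $h_0$ are constant and are left out. Color the vertices with boundedly many colors so that sets $N_u$ of equal color are disjoint and no constraint, together with its hidden units, meets two of them.

Let $\mathcal A_i$ be generated by the connected components of the ground states under flips in the sets of color $i$. Each component is a product of connected subsets of bounded cubes. By (P2), the component of a state is determined by the seeds of the other colors. Tensorization of entropy over the independent seeds now gives

$$\begin{aligned}\mathrm{Ent}\,F&\le\sum_i\mathcal H(F\mid\text{seeds not of color }i)\le\sum_i\mathcal H(F\mid\mathcal A_i)\\&\le C\sum_i\big(\mathcal H(F\mid\mathcal A_i,\boldsymbol v)+\mathcal H(F\mid\mathcal A_i,\boldsymbol h)\big).\end{aligned}$$

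Dropping $\mathcal A_i$ proves equation 2.9 for $\pi_{\mathcal C}$. The last integrand in equation 2.8 is nonnegative, and $e^{-1}\le\tilde\pi_{\mathcal C}/\pi_{\mathcal C}\le e$. So equation 2.9 also holds for $\tilde\pi_{\mathcal C}$, by the perturbation argument of Holley and Stroock (1987).

If $F$ is the density of the current visible pattern, then $\mathcal H(F\mid\boldsymbol v)=0$, and

$$\mathrm{Ent}\,E[F\mid\boldsymbol h]=\mathrm{Ent}\,F-\mathcal H(F\mid\boldsymbol h)\le(1-1/C)\,\mathrm{Ent}\,F .$$

The subsequent visible update cannot increase relative entropy, which is initially at most $N+1$. By Pinsker's inequality, the total variation distance from $\tilde\pi_{\mathcal C}$ after $k$ steps is at most $\sqrt Ne^{-ck}$.

*Step 6: All classes give the same gradient.* We have

$$E_{\tilde\pi_{\mathcal C}}\phi_a=\frac{E_{\pi_{\mathcal C}}[\phi_ae^{-\mathcal E_1}]}{E_{\pi_{\mathcal C}}[e^{-\mathcal E_1}]}.$$

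Replacing the exponential by its Taylor polynomial of degree $r$ changes numerator and denominator by at most $e/(r+1)!\le e2^{-r}$. Each resulting monomial involves at most $2r+2$ units, hence at most $\ell$ bits of $\boldsymbol x$ and some independent coins. By (P3), its expectation does not depend on $\mathcal C$. The denominator is at least $1/e$, so the values $E_{\tilde\pi_{\mathcal C}}\phi_a$ differ between classes by at most $C2^{-r}$.

Under $p$, the states that are not ground states have total probability at most $2^Ne^{1-2N}\le C2^{-N}$. Conditioned on the ground states, $p$ is a mixture of the $\tilde\pi_{\mathcal C}$.

Apply equation 2.7 to the first half of the $k$ steps and step 5 to the second half. The law of the limit chain is then within $CN^2e^{-ck}$ of another mixture of the $\tilde\pi_{\mathcal C}$. With equation 2.5, this proves claim 1 for $k\le2^N$. Monotonicity of $\beta$ extends it to all $k$.

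Finally, let $S$ consist of the patterns $(\boldsymbol x,\boldsymbol 0)$ in which $\boldsymbol x$ is a solution of nontrivial class. By equations 2.1 and 2.3, the trivial class contains a fraction $|\mathrm{Hom}(\Lambda,G)|^{-r}$ of the ground states. The perturbation $\mathcal E_1$ changes this fraction by a factor of at most $e$, which gives claim 2. Started at $\boldsymbol 0$, the limit chain stays in the trivial class, so claim 3 follows from equation 2.5. ∎

**Corollary 1.** *Take $r$ to be the size of the presentation or larger, and above a sufficiently large constant, so that $r\ge N^c$. The RBMs of theorem 3 have the following properties.*

1. *If $C2^{-r}\le\varepsilon\le1$ and $k\ge C\log(N/\varepsilon)$, then $|E_{p_e}B_a^k|\le\varepsilon\|p_e-p\|_1$ for every $a$ and every $p_e$.*
2. *If $\Lambda$ has a nontrivial homomorphism to $G$, for example if $\Lambda=\mathbb Z$, then $d(2^N)\ge1-C2^{-r}$.*
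3. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from all these RBMs within total variation distance $1/2$. Approximating $\log p(\boldsymbol 0)$ within $r/4$ is NP-hard.*

**Proof.** The first two statements follow from theorem 3 and equation 1.1. A sampler would hit $S$ with probability at least $1/4$ if a nontrivial homomorphism exists, and never otherwise. Theorem 2 would then give $\mathrm{NP}=\mathrm{RP}$.

At $\boldsymbol\theta^*$, the number $1/p(\boldsymbol 0)$ is within a factor of two of the number of solutions. By equations 2.1 and 2.3, the latter is an easily computed multiple of $|\mathrm{Hom}(\Lambda,G)|^r$. This power is either 1 or at least $2^r$. ∎

## 3 Keeping the Energy Changes Bounded

Theorem 3 uses large parameters and leaves a residual term $2^{-r}$. Neither is needed to separate bias from mixing.

**Theorem 4.** *There are arbitrarily large RBMs with bounded degree and $\Delta\le C$ whose spectral gap is at most $e^{-cN}$ and which satisfy, for all $k$, $a$, and $p_e$,*

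$$|E_{p_e}B_a^k|\le\sqrt{\chi^2(p_e\|p)}\;e^{-ck}.$$

*In particular, $\beta(k)\le e^{CN-ck}$, whereas $d(k)\ge\frac12(1-e^{-cN})^k$.*

We take an Ising model with one slow mode, the sign of its magnetization, and hide that mode from all statistics $s_a$. We use the following inequality.

**Theorem 5** (Eldan, Koehler, & Zeitouni, 2022, theorem 1). *Let $\mathbf J$ be positive semidefinite with $\|\mathbf J\|<1$, and let $\boldsymbol b$ be arbitrary. Under the distribution proportional to $\exp(\frac12\boldsymbol\sigma^\top\mathbf J\boldsymbol\sigma+\boldsymbol b^\top\boldsymbol\sigma)$ on $\{\pm1\}^L$, every $f$ satisfies*

$$(1-\|\mathbf J\|)\,\mathrm{Var}f\le\sum_uE\,\mathrm{Var}(f\mid\boldsymbol\sigma_{-u}).$$

Put $\lambda=600$, and fix an even $D$ with $\epsilon:=3\lambda/\sqrt D\le1/200$. For all large odd $L$, there is a $D$-regular graph on $L$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt D$ (Friedman, 2008). Let

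$$\mu(\boldsymbol\sigma)\propto\exp\Big(\frac\lambda D\sum_{\text{edges }uu'}\sigma_u\sigma_{u'}\Big),\qquad M=\sum_u\sigma_u .$$

For a distribution on a cube, let $\mathcal D(f)=\sum_jE(\nabla_jf)^2$, where $\nabla_jf$ is the change of $f$ when coordinate $j$ is flipped.

**Lemma 1.** *For large $L$, we have $\mu(|M|=1)\le e^{-L}$. Every even function $f$ satisfies $\mathrm{Var}_\mu f\le C\mathcal D_\mu(f)$.*

Fast mixing modulo the global flip is known in related settings (Gheissari, Perkins, & Yap, 2025; Paliy & Sohn, 2026). The method below follows Bauerschmidt and Bodineau (2019) and Koehler, Lee, and Risteski (2022). Its use for symmetric functions appears in "Mixing of Symmetry-Aware Markov Chains" (2026). We include a proof to obtain the uniform constant that we need.

**Proof.** We can write $\mu\propto\exp(\lambda M^2/(2L)+\frac12\boldsymbol\sigma^\top\mathbf J\boldsymbol\sigma)$ with $0\preceq\mathbf J\preceq2\epsilon\mathbf I$. Comparison with the all-plus state gives

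$$\mu(|M|=1)\le2^Le^{\lambda/(2L)+\epsilon L-\lambda L/2}\le e^{-L}.$$

Given $\boldsymbol\sigma$, draw $t$ from a normal distribution with mean $\lambda M/L$ and variance $\lambda/L$. Given $t$, the spins have law $\mu_t\propto\exp(tM+\frac12\boldsymbol\sigma^\top\mathbf J\boldsymbol\sigma)$. Let $\eta(t)=E_tM/L$, so that $\eta(0)=0$ and $\eta'=\mathrm{Var}_t(M)/L$. The density $\nu$ of $t$ is even and satisfies $\nu'=L\psi\nu$, where $\psi(t)=\eta(t)-t/\lambda$.

Theorem 5 gives $\eta'\le2$. The off-diagonal part of $\mathbf J$ has norm at most $2\epsilon$, so it produces a field of modulus above one on at most $4\epsilon^2L$ spins. For $t\ge10$, theorem 5 therefore gives

$$\eta'(t)\le2(\mathrm{sech}^29+4\epsilon^2)\le1/(2\lambda).$$

For a lower bound, let $\boldsymbol\zeta=\mathbf J\boldsymbol\sigma+\mathbf J^{1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ an independent standard normal vector. Given $t$ and $\boldsymbol\zeta$, the spins are independent with fields $t+\zeta_u$. Since $E_t\|\boldsymbol\zeta\|^2\le(4\epsilon^2+2\epsilon)L\le L/2$, on average at least half of the $\zeta_u$ lie in $[-1,1]$. Thus $\eta'\ge\frac12\mathrm{sech}^22>1/30$ on $[0,1]$.

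Consequently, $\psi(t)\ge t/\lambda$ on $[0,10]$, and $\psi'\le-1/(2\lambda)$ on $[10,\infty)$. So $\psi$ has a unique positive zero $t_*>10$. For $t\ge0$, put

$$\omega(t)=\mathrm{sign}(t_*-t)\Big[\min\{\sqrt L\,t,1\}+\max\{1-\sqrt L\,|t-t_*|,0\}\Big].$$

Then $|\omega|\le2$ and $\psi\omega\ge0$. Within $L^{-1/2}$ of $0$ or $t_*$, we have $\omega'=\sqrt L$ almost everywhere. Elsewhere $\omega'=0$ and $L\psi\omega\ge\sqrt L/(2\lambda)$.

Let $F(t)=E_tf-E_{t_*}f$, which is even. We integrate by parts on either side of $t_*$, using $\omega(0)=F(t_*)=0$:

$$\frac{\sqrt L}{2\lambda}\int_0^\infty F^2\nu\le\int_0^\infty F^2(\omega\nu)'\le4\int_0^\infty|FF'|\,\nu .$$

By the Cauchy–Schwarz inequality, $\mathrm{Var}_\nu F\le(C/L)E_\nu F'^2$. Moreover, $F'^2=\mathrm{Cov}_t(f,M)^2\le2L\,\mathrm{Var}_tf$. Using theorem 5 once more,

$$\mathrm{Var}_\mu f=E_\nu\mathrm{Var}_tf+\mathrm{Var}_\nu F\le CE_\nu\mathrm{Var}_tf\le C\mathcal D_\mu(f).\qquad∎$$

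**Proof of theorem 4.** We code the visible units by $\pm1$, which is an affine change of variables. For $l\in\mathbb Z_3$, there is a visible unit $z_{u,l}$ for each vertex $u$ and a visible unit $y_{e,l}$ for each edge $e$.

For each $e=uu'$ and each $l$, consider the quadruple $\boldsymbol x=(z_{u,l},z_{u',l},y_{e,l},y_{e,l+1})$. Attach to it eight hidden units with inputs $w(\boldsymbol b^\top\boldsymbol x-3)$, one for each $\boldsymbol b\in\{\pm1\}^4$ with product one.

Flipping two entries of $\boldsymbol x$ permutes these inputs. Summing out the eight units therefore contributes a factor proportional to $\exp(\kappa x_1x_2x_3x_4)$. Here $\kappa$ is continuous in $w$ and vanishes at $w=0$. It tends to infinity with $w$, because an input is positive only if $\boldsymbol x=\boldsymbol b$. Choose $w$ so that $\tanh^3\kappa=\tanh(\lambda/D)$. The degree and $\Delta$ are bounded, and $N=\Theta(L)$.

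Put $\sigma_u=z_{u,0}z_{u,1}z_{u,2}$. Summing out the three units $y_{e,l}$ of an edge leaves a factor proportional to $1+\sigma_u\sigma_{u'}\tanh^3\kappa$. Hence $\boldsymbol\sigma$ has law $\mu$.

*The chain is slow.* The function $f=\mathrm{sign}\,M$ has mean zero and variance one. Since $p(\boldsymbol v\mid\boldsymbol h)$ is a product distribution, the Efron–Stein inequality gives

$$\langle f,(\mathbf I-\mathbf T)f\rangle_p=E\,\mathrm{Var}(f\mid\boldsymbol h)\le\tfrac14\mathcal D_p(f)\le3Le^{-L}.$$

This bounds the gap. The bound on $d(k)$ follows because every eigenvalue $\rho\neq1$ satisfies $|\rho|^k\le2d(k)$.

*The statistics are symmetric.* Let $\tau_l$ flip $z_{u,l}$ for all $u$. Together with a permutation of hidden units, it preserves the energy, so it commutes with $\mathbf T$. It maps $\boldsymbol\sigma$ to $-\boldsymbol\sigma$. Each $s_a$ depends on at most one quadruple and one further visible unit, and hence involves the units $z_{u,l}$ for at most two values of $l$. Thus each $s_a$ is invariant under some $\tau_l$.

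*Symmetric functions satisfy a Poincaré inequality.* Generate $\boldsymbol v$ from $\boldsymbol\sigma$ and independent seeds. The seed of a vertex is the uniform pair $(z_{u,1},z_{u,2})$. The seed of an edge lists a conditional sample of its three $y$-units for each value of the six incident $z$-units.

If $f$ is $\tau_l$-invariant, then $E[f\mid\boldsymbol\sigma]$ is even. Apply lemma 1 and Jensen's inequality to its variance, and apply the Efron–Stein inequality to $\mathrm{Var}(f\mid\boldsymbol\sigma)$. This bounds $\mathrm{Var}_pf$ by $C\sum E(f(\boldsymbol v)-f(\boldsymbol v'))^2$, where each $\boldsymbol v'$ arises by flipping one $\sigma_u$ or resampling one seed.

In each term, $\boldsymbol v'$ differs from $\boldsymbol v$ only within a fixed bounded set of units, and each unit belongs to boundedly many such sets. Split each difference into single flips. Since one flip changes $p(\boldsymbol v)$ by a factor of at most $e^\Delta$, we obtain

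$$\mathrm{Var}_pf\le C\mathcal D_p(f)\le C\sum_j\|(\mathbf I-Q_j)f\|^2.\tag{3.1}$$

Here $Q_j$ is conditional expectation given all units except $v_j$, and norms refer to the joint distribution. The last inequality uses $p(v_j\mid\boldsymbol h)\ge c$.

*Symmetric functions relax quickly.* We use the proof of the detectability lemma by Anshu, Arad, and Vidick (2016). Let $f$ be a $\tau_l$-invariant eigenfunction of $\mathbf T$ with mean zero, norm one, and eigenvalue $\rho>0$. Let $P_i$ be conditional expectation given all units except $h_i$. Put $g_0=E[f\mid\boldsymbol h]$ and $g_i=P_ig_{i-1}$. Then $g_n=\rho f$, and

$$\sum_i\|g_i-g_{i-1}\|^2=\|g_0\|^2-\|g_n\|^2=\rho-\rho^2 .$$

We have $(\mathbf I-Q_j)g_0=0$. If $w_{ij}=0$, then $P_i$ commutes with $Q_j$, so passing from $g_{i-1}$ to $g_i$ does not increase $\|(\mathbf I-Q_j)g\|$. Otherwise it increases this norm by at most $\|g_i-g_{i-1}\|$. Thus

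$$\rho\,\|(\mathbf I-Q_j)f\|\le\sum_{i:\,w_{ij}\ne0}\|g_i-g_{i-1}\| .$$

Square and sum over $j$. Bounded degree and equation 3.1 give $\rho^2\le C(\rho-\rho^2)$, so $\rho\le e^{-c}$.

The operator $\mathbf T$ is self-adjoint and positive semidefinite, so $\|B_a^k\|\le e^{-ck}$. The Cauchy–Schwarz inequality gives the claimed bound for $p_e$. The bound on $\beta(k)$ follows from $p(\boldsymbol v)\ge(2e^\Delta)^{-m}$. ∎

## 4 Bounding the Bias from Below

Two elementary observations limit how far such examples can be pushed.

**Proposition 1.** *If all weights are nonnegative, then $\beta(k)\ge d(k)/(2m)$. For arbitrary weights and $k\ge1$,*

$$\beta(k)\ge\frac12\Big(\frac1m\,\mathrm{KL}\big(p(\boldsymbol v)\,\big\|\,\textstyle\prod_jp(v_j)\big)\Big)^k .$$

**Proof.** For nonnegative weights, use the standard monotone coupling. The chains started at $\boldsymbol 0$ and $\boldsymbol 1$ enclose all others. They disagree at unit $j$ with probability $\mathbf T^kv_j(\boldsymbol 1)-\mathbf T^kv_j(\boldsymbol 0)\le2\beta(k)$. A union bound gives the first claim.

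For the second, let $f=v_j-E_pv_j$. Then $E|f|=2\|f\|^2$, so $\langle f,\mathbf T^kf\rangle\le2\beta(k)\|f\|^2$. Bounding relative entropy by the $\chi^2$ divergence and applying Jensen's inequality to the spectrum of $\mathbf T$ gives

$$I(v_j;\boldsymbol h)\le\frac{\langle f,\mathbf Tf\rangle}{\|f\|^2}\le(2\beta(k))^{1/k}.$$

The divergence in the statement is at most $\sum_jH(v_j)-H(\boldsymbol v\mid\boldsymbol h)=\sum_jI(v_j;\boldsymbol h)$. ∎

Negative weights are therefore necessary in both constructions. Moreover, $\beta(k)\ge m^{-k}/2$ unless the model is within one nat of a product distribution. Outside that case, the geometric decay in theorems 3 and 4 is optimal up to a factor $O(\log m)$ in the exponent.

## 5 Discussion and Conclusion

The accuracy of CD and the mixing of its chain are different properties, even when accuracy is required for every parameter and every training set. In theorem 4, the chain converges at the rate $1-e^{-\Theta(N)}$ that appears in the bound of Fischer and Igel (2011), while the bias converges at a constant rate. No improvement of the mixing estimate could reveal this. In theorem 3, the chain lengths needed for the two purposes are $O(\log N)$ and more than $2^N$.

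Long and Servedio (2010) showed that RBMs are hard to evaluate and to simulate. Corollary 1 shows that both tasks remain hard when logarithmically short chains already give the gradient. There is no conflict with obtaining the likelihood by integrating its gradient, because our guarantee covers a ball of parameters and not a path to the origin. Slow mixing between topological sectors has recently been proved for lattice gauge theories (Stahl, Placke, Khemani, & Li, 2026; Malacan, 2026). Theorem 3 combines such sectors with fast convergence of all model statistics from every start, and with hardness for every sampler.

Our RBMs are designed examples with large constants, and we do not claim that training produces them. Theorem 3 is stable under perturbations but needs large $\Delta$. Theorem 4 has bounded $\Delta$, but it uses an exact symmetry, and its guarantee for the worst start needs order $N$ steps. We leave open whether stability, logarithmic chain length, and bounded $\Delta$ can be achieved together.
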